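# Order-Optimal Dwell Times for a Distributed Event-Triggering Rule with Unstable Single-Input Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the dwell time in the event-triggering rule of Liu, Cao, De Persis and Hendrickx can be made when the gain and the threshold are chosen freely. As in their theorem, a design must keep working when the threshold or the dwell time is decreased. The nodes are controllable, single-input and exponentially unstable, with matrix $H$. The graph is undirected and connected, with Laplacian eigenratio $\kappa$. Let $r$ be the least odd integer with $\operatorname{tr}H^r\ne0$, and let $r=\infty$ if there is none or if $\operatorname{tr}H<0$. We construct gains that allow a dwell time of order $\kappa^{-1/2-1/(2r)}$ on every such graph, whatever its size. We also prove that no gain allows a larger order as $\kappa\to\infty$. This converse holds on every graph if $\operatorname{tr}H>0$, and otherwise on graphs whose consecutive nonzero Laplacian eigenvalues have bounded ratios. On a ring of $N$ nodes the optimum has order $N^{-1-1/r}$, whereas the original dwell time is $O(N^{-9/2})$.

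## 1 Introduction

In event-triggered synchronization, a node broadcasts only when its neighbours' estimate of its state has become too inaccurate; see Nowzari et al. (2019) for a survey. A dwell time forbids two broadcasts of the same node from being close together. It excludes Zeno behaviour, and its reciprocal bounds the transmission rate that the channel must support. Its size therefore matters as much as its positivity.

Liu et al. (2017), building on Tallapragada and Chopra (2014), combined model-based estimators, a relative threshold and a dwell time into a distributed event-triggering rule (ETR) for general linear nodes. Their dwell time contains the number of nodes $N$ and is computed after the gain has been fixed. In their Remarks 3 and 5 they raise the dependence on $N$ and the difficulty of designing the gain and the rule together. Related protocols use periodic checks (Garcia et al., 2015) or adaptive couplings (Cheng and Li, 2019). These works give sufficient conditions, which do not tell how much room for improvement is left.

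The closest converse that we know concerns periodic sampling. Let $\kappa=\lambda_N/\lambda_2$ be the Laplacian eigenratio. You and Xie (2011) considered controllable discrete-time single-input nodes with no eigenvalue inside the unit circle. They showed that a static gain can synchronize such nodes exactly when the product of the eigenvalue moduli is less than $(\kappa+1)/(\kappa-1)$. Under a zero-order hold, this limits the period of exponentially unstable nodes without stable modes to order $\kappa^{-1}$. Dynamic filters relax the condition (Gu et al., 2012), and Qi et al. (2017) studied dynamic protocols by gain-margin optimization. These conditions are expressed through the unstable modes.

This paper determines the order of the best dwell time for the ETR of Liu et al. (2017), with its static gain and its estimators unchanged. We treat controllable single-input nodes on undirected graphs, and designs that tolerate a decrease of the threshold and of the dwell time. There are three contributions. Firstly, we construct diverging solutions of the ETR itself, with a positive threshold and for an arbitrary synchronizing gain. Secondly, we construct gains that attain the resulting bound under asynchronous sampling. Thirdly, we find that the stable modes affect the answer as much as the unstable ones. For exponentially unstable nodes and Laplacian spectra without large gaps, the optimum has order $\kappa^{-\theta}$ with
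$$\theta\in\{1,\tfrac23,\tfrac35,\tfrac47,\dots\}\cup\{\tfrac12\},$$
and the traces of the odd powers of the node matrix select the exponent. To our knowledge, this classification is new even for periodic sampling.

Several tools are borrowed. Bounding sampling errors by a small-gain argument is standard (Mirkin, 2007). Tegling et al. (2023) used Hurwitz inequalities at small Laplacian eigenvalues to show that fixed gains fail for large networks of high-order integrators. A square-root improvement from lightly damped second-order dynamics goes back to Polyak (1964).

## 2 Network Model and Preliminaries

*Notation:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\otimes$ is the Kronecker product, and $\mathrm i^2=-1$. A polynomial or matrix is Hurwitz if its roots or eigenvalues have negative real parts. A matrix is *exponentially unstable* if it has an eigenvalue with positive real part. The graph is undirected and connected. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and $\kappa=\lambda_N/\lambda_2$. We call the graph *$\Gamma$-spaced* if $\lambda_{i+1}\le\Gamma\lambda_i$ for $2\le i<N$. The positive constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line. They depend only on the node $(H,B)$, and on $\Gamma$ where spacing is assumed.

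Let $H\in\mathbb R^{n\times n}$ and $B\in\mathbb R^n$, with $(H,B)$ controllable. The network is
$$\dot x_i=Hx_i+Bu_i,\qquad u_i=K\hat z_i,\qquad \hat z=-(L\otimes I_n)\hat x,\tag{1}$$
where $K\in\mathbb R^{1\times n}$. The estimate $\hat x_i$ obeys $\dot{\hat x}_i=H\hat x_i$ and is reset to $x_i$ at the sampling times $0=t^i_0<t^i_1<\cdots$. Liu et al. (2017) show how to implement (1) with two estimators per node. Between samples, the error $e_i=\hat x_i-x_i$ satisfies
$$\dot e_i=He_i-Bu_i,\qquad e_i(t^i_k)=0.\tag{2}$$
Their ETR, with threshold $\rho$ and dwell time $\tau$, is
$$t^i_{k+1}=\inf\{t\ge t^i_k+\tau \mid \|e_i(t)\|>\rho\|\hat z_i(t)\|\}.\tag{3}$$
As in their paper, the condition is evaluated before resetting, so nodes that become due at the same instant all sample. The network *synchronizes* if $x_i(t)-x_j(t)\to0$ for all $i,j$ and every initial state. We keep their standing assumption that the continuously coupled network synchronizes, that is,
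$$H-\lambda_iBK\ \text{ is Hurwitz for } i=2,\dots,N.\tag{4}$$

**Definition 1.** A design $(K,\rho,\tau)$ with $\rho,\tau>0$ is *admissible* if (4) holds and the network synchronizes under (3) for every threshold in $(0,\rho]$ and every dwell time in $(0,\tau]$. The *optimal dwell time* $\tau_{\rm opt}$ is the supremum of $\tau$ over all admissible designs.

**Remark 1.** The design in Theorem 1 of Liu et al. (2017) is admissible, since its proof applies unchanged to smaller thresholds and dwell times. In their notation the dwell time is $\tau^*=a^{-1}\ln(1+a\rho/(b\rho_1))\le\rho/(b\rho_1)$, where $\rho\le1/(\lambda_N\sqrt{2N})$, $\rho_1\ge1/\lambda_2$ and $b\ge\lambda_N\|BK\|$. If $H$ is exponentially unstable, (4) forces $\lambda_2\|BK\|\ge c$. Hence, whichever gain is used,
$$\tau^*\le CN^{-1/2}\kappa^{-2}.\tag{5}$$

Replacing $(L,K,\rho)$ by $(L/\lambda_2,\lambda_2K,\lambda_2\rho)$ does not change the solutions. **In all lemmas and proofs we therefore take $\lambda_2=1$ and $\lambda_N=\kappa$.**

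Write
$$p(s)=\det(sI-H)=s^n+\sum_{j=1}^np_js^{n-j},\qquad q(s)=p(s)K(sI-H)^{-1}B=\sum_{j=1}^nq_js^{n-j}.$$
By controllability, every real polynomial $q$ of degree less than $n$ corresponds to exactly one $K$. The characteristic polynomial of $H-\lambda BK$ is $p+\lambda q$. Its coefficients are $a_j(\lambda)=p_j+\lambda q_j$, and we put $a_2=0$ if $n=1$.

**Definition 2.** If $\operatorname{tr}H\ge0$, let $r$ be the least odd positive integer with $\operatorname{tr}H^r\ne0$. If there is no such integer, or if $\operatorname{tr}H<0$, let $r=\infty$. The *exponent* of $H$ is
$$\theta=\frac12+\frac1{2r}.$$

When $\operatorname{tr}H\ge0$, $r$ is also the least odd index with $p_r\ne0$. This follows by comparing lowest-order terms in
$$\frac{\det(I-zH)}{\det(I+zH)}=\exp\Big(-2\sum_{m\text{ odd}}\frac{\operatorname{tr}H^m}{m}z^m\Big),\qquad \det(I-zH)-\det(I+zH)=2\sum_{j\text{ odd}}p_jz^j.$$

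## 3 Limits of Event-Triggered Control

We first show that stabilizing the modes near $\lambda_2$ makes the mode $\lambda_N$ fast. We then show that a fast mode produces a diverging solution of (1)–(3).

**Lemma 1.** *If the real polynomial $s^n+\sum_ja_js^{n-j}$ is Hurwitz, then its coefficients are positive and satisfy $a_{2l}\le a_2^l$ and $a_{2l+1}\le a_1a_2^l$.*

**Proof.** Factor the polynomial into terms $s+\alpha$ and $s^2+\beta s+\gamma$ with positive coefficients. Give each symbol $\alpha,\beta$ weight one and each $\gamma$ weight two. Then $a_j$ is the sum of the monomials of weight $j$ that use at most one symbol from each factor. Every monomial of $a_{j+2}$ is a monomial of $a_2$ times a monomial of $a_j$. Thus $a_{j+2}\le a_2a_j$, and induction gives the claim. $\square$

**Lemma 2.** *Let $H$ be exponentially unstable. If $\operatorname{tr}H\le0$, let the graph be $\Gamma$-spaced. There is a constant $\kappa_0$ such that, for $\kappa\ge\kappa_0$, every $K$ satisfying (4) has*
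$$R:=\max\{a_1(\kappa),\sqrt{a_2(\kappa)}\}\ge c\kappa^\theta,\qquad \max_ja_j(\kappa)\ge c\kappa.\tag{6}$$

**Proof.** The polynomial $p$ has a root with positive real part and $p+q$ is Hurwitz. By continuity of roots, $\max_j|q_j|\ge c_0$ for some $c_0>0$ depending only on $p$. With $D=1+\max_j|p_j|$ we obtain
$$\max_j|a_j(\lambda)|\ge c_0\lambda-D.\tag{7}$$
This proves the second bound. For the first there are three cases.

*(i) $\operatorname{tr}H>0$.* The inequality $a_1(1)>0$ gives $q_1>\operatorname{tr}H$. Hence $R\ge a_1(\kappa)>(\kappa-1)\operatorname{tr}H$, as required for $\theta=1$.

*(ii) $\operatorname{tr}H\le0$.* Here $n\ge2$. Let $M_1=2+(D^n+D)/c_0$ and $\kappa\ge M_1$. By spacing, $L$ has an eigenvalue $\lambda'\in[M_1,\Gamma M_1]$. By (7), some $a_j(\lambda')$ exceeds $D^n$. Lemma 1 then gives $a_j(\lambda')>D$ for $j=1$ or $j=2$. On the other hand, for $j=1,2$ and $1\le\lambda\le\kappa$,
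$$a_j(\lambda)=\Big(1-\frac\lambda\kappa\Big)p_j+\frac\lambda\kappa a_j(\kappa)\le|p_j|+\frac\lambda\kappa R^j.\tag{8}$$
Hence $R^j>\kappa/\lambda'\ge1$ for one of these two indices, and in either case
$$R^2\ge\kappa/\lambda'.\tag{9}$$
This proves (6) when $r=\infty$.

*(iii) $\operatorname{tr}H=0$ and $r=2l+1<\infty$.* Keep $\lambda'$ from (ii). Since $p_1=0$, (8) and (9) give, for $\lambda\in\{1,\lambda'\}$,
$$a_1(\lambda)\le\lambda'R/\kappa,\qquad a_2(\lambda)\le D\lambda'R^2/\kappa.$$
By Lemma 1, $0<a_r(\lambda)\le CR^r\kappa^{-l-1}$ at both eigenvalues. As $a_r$ is affine and $\lambda'\ge2$,
$$0<|p_r|=\frac{|\lambda'a_r(1)-a_r(\lambda')|}{\lambda'-1}\le CR^r\kappa^{-l-1}.$$
Therefore $R\ge c\kappa^{(l+1)/r}=c\kappa^\theta$. $\square$

Instability under periodic sampling would not by itself settle the behaviour of (3), whose sampling intervals depend on the state. We need an unstable eigenvector for which the rule chooses exactly the period that defines that eigenvector.

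**Lemma 3.** *There are $h_0\in(0,1]$ and $M\ge1$, depending only on $(H,B)$, with the following property. Let (4) hold and put $\sigma(T)=\sum_ja_j(\kappa)T^j$. Suppose that*
$$0<\tau\le h_0,\qquad\sigma(\tau)\ge M,\qquad0\le\rho\kappa\le\frac{\sigma(h_0)}{8\,n!}.\tag{10}$$
*Then there are $T\in[\tau,h_0]$, $\chi\ge4$ and a solution of (1)–(3) with $x(mT)=(-\chi)^mx(0)$ for all integers $m\ge0$. The initial states $x_i(0)$ of this solution are not all equal.*

**Proof.** Let $J$ be the matrix with ones on the first subdiagonal and zeros elsewhere. In controllable canonical coordinates,
$$B=(1,0,\dots,0)^\top,\qquad H=J-B(p_1,\dots,p_n),\qquad K=(q_1,\dots,q_n).$$
The norm in (3) becomes a fixed inner-product norm, which we still denote by $\|\cdot\|$.

*Step 1: an unstable eigenvector for each period.* For $T\in[\tau,h_0]$ define
$$\Phi_T=\mathrm e^{HT}-\kappa\int_0^T\mathrm e^{H(T-t)}BK\mathrm e^{Ht}\,dt,\qquad\Delta=\operatorname{diag}(1,T,\dots,T^{n-1}).$$
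Write $\sigma=\sigma(T)\ge M$. The row $\pi$ with entries $\pi_j=a_j(\kappa)T^j/\sigma$ is a probability vector, and
$$T\Delta^{-1}H\Delta=J+O(T),\qquad\kappa TK\Delta=\sigma\,(\pi+O(T)),\qquad\Delta^{-1}B=B.\tag{11}$$
Consequently,
$$-\sigma^{-1}\Delta^{-1}\Phi_T\Delta=X(\pi)+O(T+1/\sigma),\qquad X(\pi)=\int_0^1\mathrm e^{J(1-s)}B\pi\,\mathrm e^{Js}\,ds.\tag{12}$$
The entries of $X(\pi)$ are $X_{ml}=\sum_{j\ge l}\pi_j/(m+j-l)!$.

For an arbitrary probability vector $\pi$, let $j^*$ be its last nonzero index. The first $j^*$ columns of $X(\pi)$ are strictly positive and the others vanish. Apply Perron's theorem to the leading $j^*\times j^*$ block. It shows that $X(\pi)$ has an algebraically simple real eigenvalue that is strictly dominant in modulus and is at least $X_{11}\ge1/n!$. The eigenvector equation then shows that all $n$ entries of its eigenvector are positive.

These properties persist under small real perturbations, with the bound $1/n!$ relaxed to $1/(2\,n!)$. The normalized dominant eigenpair depends continuously on the matrix. The matrices $X(\pi)$ form a compact set, so the permitted size of the perturbation is uniform.

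Choose $h_0$ small and $M\ge8\,n!$ large. Then (12) yields
$$\Phi_T\xi_T=-\chi_T\xi_T,\qquad\chi_T\ge\frac{\sigma(T)}{2\,n!}\ge4,\qquad\xi_T=\Delta\zeta_T.\tag{13}$$
Here the entries of $\zeta_T$ sum to one and are at least a constant $c_1>0$. Both $\chi_T$ and $\zeta_T$ are continuous in $T$.

*Step 2: the triggering ratio is increasing.* Put
$$\eta(t)=\kappa K\mathrm e^{Ht}\xi_T,\qquad v(t)=\int_0^t\mathrm e^{H(t-s)}B\eta(s)\,ds,\qquad f_T(t)=\frac{\|v(t)\|}{\|\mathrm e^{Ht}\xi_T\|}.$$
By (11), $\eta(Ts)=(\sigma/T)(\pi\mathrm e^{Js}\zeta_T+O(T))$ for $0\le s\le2$. On that interval $c_1\le\pi\mathrm e^{Js}\zeta_T\le\mathrm e^2$. For small $h_0$ it follows that $c\sigma/T\le\eta\le C\sigma/T$ on $[0,2T]$. Hence
$$v(t)=(B+O(t))\int_0^t\eta,\qquad\dot v(t)=Hv+B\eta=(B+O(t))\,\eta(t),$$
and therefore
$$\frac d{dt}\ln f_T(t)\ge(1+O(t))\frac{\eta(t)}{\int_0^t\eta}-\|H\|\ge\frac ct-\|H\|.$$
Decrease $h_0$ so that the right side is positive on $(0,2h_0]$, and so that $\|\mathrm e^{Ht}\|\le2$ on $[0,h_0]$. Then $f_T$ is strictly increasing on $[0,2T]$.

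*Step 3: choice of the period.* By (13), $v(T)=\mathrm e^{HT}\xi_T+\chi_T\xi_T$. Thus
$$f_T(T)\ge\frac{\chi_T}2-1\ge\frac{\chi_T}4\ge\frac{\sigma(T)}{8\,n!}.$$
In particular $f_{h_0}(h_0)\ge\rho\kappa$. If $f_\tau(\tau)\ge\rho\kappa$, take $T=\tau$. Otherwise, continuity of $T\mapsto f_T(T)$ gives $T\in(\tau,h_0]$ with $f_T(T)=\rho\kappa$. In both cases, Step 2 shows that
$$\inf\{t\ge\tau\mid f_T(t)>\rho\kappa\}=T.\tag{14}$$

*Step 4: the network solution.* Take $\psi\ne0$ with $L\psi=\kappa\psi$, and let $x(0)=\psi\otimes\xi_T$. The entries of $\psi$ sum to zero, so the initial states are not all equal. Until the next sample,
$$\hat x_i=\psi_i\mathrm e^{Ht}\xi_T,\qquad\hat z_i=-\kappa\psi_i\mathrm e^{Ht}\xi_T,\qquad e_i=\psi_iv(t).$$
By (14), all nodes with $\psi_i\ne0$ sample at time $T$. The other nodes have $x_i=\hat x_i=0$ and do not sample. After the reset, $\hat x(T)=x(T)=\psi\otimes\Phi_T\xi_T=-\chi_Tx(0)$. The dynamics and the rule are invariant under multiplication by a nonzero scalar, so the same motion repeats. $\square$

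**Theorem 1.** *Let $(H,B)$ be controllable and single-input, with $H$ exponentially unstable. If $\operatorname{tr}H\le0$, let the graph be $\Gamma$-spaced. There are positive constants $\kappa_0,h_0,c,C$ such that the following holds for $\kappa\ge\kappa_0$. For every gain satisfying (4), and all parameters*
$$0\le\rho\le c/\lambda_2,\qquad C\kappa^{-\theta}\le\tau\le h_0,\tag{15}$$
*the network (1)–(3) has a solution whose synchronization error is unbounded. Consequently $\tau_{\rm opt}\le C\kappa^{-\theta}$.*

**Proof.** By Lemma 2 we can choose $C$ so that $\tau\ge C\kappa^{-\theta}$ implies $R\tau\ge M$. Then
$$\sigma(\tau)\ge\max\{a_1(\kappa)\tau,\ a_2(\kappa)\tau^2\}\ge M.$$
Also $\sigma(h_0)\ge h_0^n\max_ja_j(\kappa)$, which by (6) is at least a constant times $\kappa$. Thus (15) implies (10) when $c$ is small, and Lemma 3 gives the solution.

Enlarge $\kappa_0$ so that $C\kappa_0^{-\theta}\le h_0$. Any design with $\tau\ge C\kappa^{-\theta}$ then has positive parameters, no larger than its own, that satisfy (15). Such a design is not admissible. $\square$

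**Remark 2.** Every individual pair in (15) fails, and this does not rely on Definition 1. The definition is used only to exclude designs with $\tau>h_0$ or $\rho>c/\lambda_2$. For comparison, the threshold of Liu et al. (2017) is below $1/\lambda_N$, so (15) covers thresholds larger by a factor of order $\kappa$. The case $\rho=0$ of the construction also shows that periodic sampling fails for these values of $\tau$.

## 4 Gain Design

We now show that the order in Theorem 1 is attained. The first lemma gives a sufficient condition that does not involve $N$. It measures the error during the dwell time through the scalar impulse response $g(t)=K\mathrm e^{Ht}B$, which can be much smaller than $\|K\|\|B\|$.

**Lemma 4.** *Let $S$ be a compact set of positive numbers containing $\lambda_2,\dots,\lambda_N$, and let $p+\lambda q$ be Hurwitz for all $\lambda\in S$. Put*
$$\gamma=\sup_{\lambda\in S,\ \omega\in\mathbb R}\frac{\lambda|p(\mathrm i\omega)|}{|p(\mathrm i\omega)+\lambda q(\mathrm i\omega)|},\qquad\beta=\int_0^\tau|g(t)|\,dt.$$
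*If $\gamma\beta<1$, then $(K,\rho,\tau)$ is admissible for some $\rho>0$ depending only on $H,B,K,\tau$ and $S$.*

**Proof.** Define the finite numbers
$$\gamma'=\sup_{\lambda\in S,\ \omega\in\mathbb R}\lambda\big\|I-\lambda(\mathrm i\omega I-H+\lambda BK)^{-1}BK\big\|,\qquad\beta'=\int_0^\tau\|\mathrm e^{Ht}B\|\,dt,$$
and choose $\rho>0$ with
$$\rho\gamma'\Big(1+\frac{\gamma\beta'\|K\|}{1-\gamma\beta}\Big)<1.\tag{16}$$
Consider any threshold in $(0,\rho]$ and any dwell time in $(0,\tau]$. Each bounded interval contains finitely many samples, so the solution exists for all time. Let $\|\cdot\|_t$ be the $L^2$ norm on $[0,t]$, and write $Ke$ for the vector with entries $Ke_i$.

Expand $x,e,\hat z,u$ in an orthonormal eigenbasis of $L$, with components $y_j,\bar e_j,\bar z_j,\bar u_j$. Then $\bar z_1=0$ and $\bar u_1=0$. For $j\ge2$,
$$\dot y_j=(H-\lambda_jBK)y_j-\lambda_jBK\bar e_j,\qquad\bar z_j=-\lambda_j(y_j+\bar e_j),\qquad\bar u_j=K\bar z_j.\tag{17}$$
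The transfer function from $K\bar e_j$ to $\bar u_j$ is $-\lambda_jp/(p+\lambda_jq)$. Parseval's identity and causality give
$$\|u\|_t\le\gamma\|Ke\|_t+A,\qquad\|\hat z\|_t\le\gamma'\|e\|_t+A,\tag{18}$$
where $A$ accounts for the initial state and does not depend on $t$.

Suppose that at time $s$ node $i$ last sampled at most $\tau$ ago. By (2),
$$|Ke_i(s)|\le\int_0^{\min(\tau,s)}|g(s')|\,|u_i(s-s')|\,ds'.$$
The same bound holds for $\|e_i(s)\|$ with $\|\mathrm e^{Hs'}B\|$ in place of $|g(s')|$. At almost all other times, (3) gives $\|e_i\|\le\rho\|\hat z_i\|$. Young's convolution inequality therefore yields
$$\|Ke\|_t\le\beta\|u\|_t+\rho\|K\|\|\hat z\|_t,\qquad\|e\|_t\le\beta'\|u\|_t+\rho\|\hat z\|_t.\tag{19}$$

Combining (18) and (19), we obtain
$$(1-\gamma\beta)\|u\|_t\le\gamma\rho\|K\|\|\hat z\|_t+A,\qquad\|\hat z\|_t\le\gamma'\beta'\|u\|_t+\gamma'\rho\|\hat z\|_t+A.$$
By (16), $\|\hat z\|_t$ and $\|u\|_t$ are bounded uniformly in $t$. Hence $e\in L^2$ by (19). Each system (17) is Hurwitz with an $L^2$ input, so $y_j(t)\to0$ for $j\ge2$. The network synchronizes. $\square$

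The next lemma constructs the gain. After a shift and a scaling of the frequency variable, $n-2$ closed-loop poles lie near fixed points of the imaginary axis. The remaining two form an oscillator with just enough damping. The scaling makes the odd-indexed coefficients of the node polynomial too small to overcome this damping.

**Lemma 5.** *Let $n\ge2$ and $\operatorname{tr}H\le0$. For every $\kappa\ge1$ there is a gain that satisfies the hypotheses of Lemma 4 with $S=[1,\kappa]$ and some $\tau\ge c\kappa^{-\theta}$.*

**Proof.** *Step 1: the gain.* Put $\alpha=-\operatorname{tr}H/n\ge0$ and $\varepsilon=\kappa^{-1/2}$. For $\Omega\ge1$ let
$$\tilde p(s)=\Omega^{-n}p(\Omega s-\alpha)=s^n+\sum_{j\ge2}p^0_j\Omega^{-j}s^{n-j},$$
where the $p^0_j$ are the coefficients of $p(s-\alpha)$. The term $j=1$ vanishes by the choice of $\alpha$. Let
$$\nu_l=2l-n\quad(l=1,\dots,n-1),\qquad w(s)=\prod_l(s-\mathrm i\nu_l).$$
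The polynomial $w$ is real and has no $s^{n-2}$ term. Hence
$$G(s):=\frac{\tilde p(s)}{w(s)}=s+\sum_l\frac{b_l}{s-\mathrm i\nu_l},\qquad b_l=\frac{\tilde p(\mathrm i\nu_l)}{w'(\mathrm i\nu_l)}.$$

Since $w'(\mathrm i\nu_l)$ is a nonzero real multiple of $\mathrm i^{n-2}$, only odd indices $j$ contribute to $\operatorname{Im}b_l$. Let $r'\ge3$ be the least odd index with $p^0_{r'}\ne0$. There is a constant $C_1\ge1$ such that, for all $\Omega\ge1$,
$$|b_l|\le C_1,\qquad|\operatorname{Im}b_l|\le C_1\Omega^{-r'}.$$
If there is no such index, then $r'=\infty$ and $\operatorname{Im}b_l=0$. When $\operatorname{tr}H=0$ we have $r'=r$.

Set $k_0=24n^2C_1$ and
$$\Omega=\kappa^{1/(2r)}\ \text{ if }\operatorname{tr}H=0,\qquad\Omega=\max\{1,(12n^2C_1/\alpha)^{1/2}\}\ \text{ if }\operatorname{tr}H<0.$$
In both cases,
$$12n^2\max_l|\operatorname{Im}b_l|\le\frac\alpha\Omega+\frac{k_0\varepsilon}2,\qquad\frac\varepsilon\Omega\ge c\kappa^{-\theta}.\tag{20}$$
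Define $q$, and thus $K$, by
$$\tilde q(s):=\Omega^{-n}q(\Omega s-\alpha)=k_0\big(w'(s)+\varepsilon w(s)\big).\tag{21}$$

*Step 2: stability and the bound on $\gamma$.* Fix $\lambda\in[1,\kappa]$ and put $\mu=k_0\lambda$. Then
$$F(s):=\frac{\tilde p(s)+\lambda\tilde q(s)}{w(s)}=s+\mu\varepsilon+\sum_l\frac{\mu+b_l}{s-\mathrm i\nu_l},\qquad|b_l|\le\frac\mu2.$$
The closed right half-plane of the original variable corresponds to $\operatorname{Re}s\ge\alpha/\Omega$, and $p/(p+\lambda q)$ corresponds to $G/F$. No point $\mathrm i\nu_l$ is a root of $\tilde p+\lambda\tilde q$, because $\mu+b_l\ne0$. We divide the rest of this half-plane into three parts.

(a) Suppose that $0<d=|s-\mathrm i\nu_l|\le1/(12n)$ for some $l$. The other poles are at distance at least one, and $|s|\le n$. So
$$|F|\ge\frac\mu{2d}-3n\mu\ge\frac\mu{4d},\qquad|G|\le\frac Cd.$$
Thus $|G/F|\le C$.

(b) Suppose that all poles are farther than $1/(12n)$ from $s$, and $|s|\le4n\sqrt\mu$. Since $\operatorname{Re}(\mu+b_l)>0$ and $\operatorname{Re}s\ge0$, the $l$th term of the sum has real part at least $-12n|\operatorname{Im}b_l|$. By (20),
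$$\operatorname{Re}F\ge\frac\alpha\Omega+\mu\varepsilon-12n^2\max_l|\operatorname{Im}b_l|\ge\frac{\mu\varepsilon}2.$$
Also $|G|\le|s|+C\le C\sqrt\mu$. Thus $|G/F|\le C/(\varepsilon\sqrt\mu)$.

(c) Suppose that $|s|>4n\sqrt\mu$. Then $|s-\mathrm i\nu_l|\ge|s|/2$, so the sum in $F$ has modulus at most $3n\mu/|s|\le|s|/2$. As $|s+\mu\varepsilon|\ge|s|$, we get $|F|\ge|s|/2$. Thus $|G/F|\le C$.

In each part $F\ne0$, so $p+\lambda q$ is Hurwitz. The three bounds give
$$\gamma\le C\max_{1\le\lambda\le\kappa}\big(\lambda+\sqrt\lambda/\varepsilon\big)\le C\kappa.\tag{22}$$

*Step 3: the bound on $\beta$.* Let $\tilde g$ be the impulse response of $\tilde q/\tilde p$, so that $g(t)=\Omega\mathrm e^{-\alpha t}\tilde g(\Omega t)$. The coefficients of $\tilde p$ and $\tilde q$ are bounded independently of $\kappa$, and $\tilde g(0)=k_0\varepsilon$. Therefore $|\tilde g(t)|\le C(\varepsilon+t)$ on $[0,1]$. For $\tau=\delta\varepsilon/\Omega$ with $0<\delta\le1$,
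$$\beta\le\int_0^{\delta\varepsilon}|\tilde g(t)|\,dt\le C\delta\varepsilon^2=C\delta/\kappa.$$
By (22), a sufficiently small constant $\delta$ gives $\gamma\beta<1$. By (20), $\tau\ge c\kappa^{-\theta}$. $\square$

**Theorem 2.** *Let $(H,B)$ be controllable and single-input, and let the graph be undirected and connected.*

1. *If $H$ is not exponentially unstable, then $\tau_{\rm opt}=\infty$.*
2. *If $H$ is exponentially unstable, there is an admissible design with $\tau\ge c\kappa^{-\theta}$ that depends only on $H,B,\lambda_2$ and $\lambda_N$.*
3. *Suppose that $H$ is exponentially unstable, and that either $\operatorname{tr}H>0$ or the graph is $\Gamma$-spaced. Then, for $\kappa\ge\kappa_0$,*
$$c\,\kappa^{-\frac12-\frac1{2r}}\ \le\ \tau_{\rm opt}\ \le\ C\,\kappa^{-\frac12-\frac1{2r}}.$$

**Proof.** For $\delta>0$, let $P_\delta$ be the positive definite solution of
$$H^\top P+PH-PBB^\top P+\delta I=0,$$
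and take $K=B^\top P_\delta$. We use two classical facts. First, $|p+q|\ge|p|$ on the imaginary axis (Kalman, 1964). Second, if $H$ has no eigenvalue with positive real part, then $P_\delta\to0$ as $\delta\to0$ (Lin, 1999).

For $\lambda\ge1$,
$$(H-\lambda BK)^\top P_\delta+P_\delta(H-\lambda BK)=-\delta I-(2\lambda-1)K^\top K,$$
so $H-\lambda BK$ is Hurwitz. On the imaginary axis,
$$|p+\lambda q|^2-|p|^2=\lambda\big(|p+q|^2-|p|^2\big)+(\lambda^2-\lambda)|q|^2\ge0.$$
Thus $\gamma\le\kappa$ for $S=[1,\kappa]$.

In case 1, fix any $\tau$. Then $\beta\to0$ as $\delta\to0$, and Lemma 4 applies. In case 2 with $\operatorname{tr}H>0$, take $\delta=1$. Then $\beta\le C\tau$ for $\tau\le1$, so Lemma 4 applies with $\tau=c/\kappa$. In case 2 with $\operatorname{tr}H\le0$, we have $n\ge2$ and Lemma 5 applies. Case 3 follows from case 2 and Theorem 1. $\square$

**Remark 3.** The gain must be designed together with the dwell time. Suppose that $H$ is exponentially unstable and that $K=K_0/\lambda_2$ satisfies (4), with $K_0$ fixed and $K_0B>0$. The usual Riccati gain has this form. Then $a_1(\kappa)$ has order $\kappa$, and Lemma 3 limits admissible dwell times to a constant times $\kappa^{-1}$. When $\operatorname{tr}H\le0$, no sharper analysis of such a gain can therefore match (21).

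**Remark 4.** The designs above do not use $N$, but they do use $\lambda_2$ and $\lambda_N$. Only the order of the dwell time is optimized. We make no optimality claim for the threshold in (16) or for the convergence rate.

## 5 Examples

Consider first the two-nearest-neighbour ring used by Liu et al. (2017), now with $N\ge5$ nodes. Its Laplacian eigenvalues are
$$4\sin^2(\pi m/N)\big(1+4\cos^2(\pi m/N)\big),\qquad m=0,\dots,N-1.$$
The ordinary ring has eigenvalues $4\sin^2(\pi m/N)$ and is $4$-spaced. The additional factor lies in $[1,5]$, so the two-nearest-neighbour ring is $20$-spaced. For both rings $\kappa$ has order $N^2$, and Theorem 2 shows that $\tau_{\rm opt}$ has order $N^{-1-1/r}$. Table 1 lists some cases. In every row, (5) gives $\tau^*=O(N^{-9/2})$.

**Table 1.** Order of the optimal dwell time on a ring of $N$ nodes

| $p(s)$ | $r$ | order of $\tau_{\rm opt}$ |
|---|---|---|
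| $s-1$ | $1$ | $N^{-2}$ |
| $(s-1)(s+b)$, $0<b<1$ | $1$ | $N^{-2}$ |
| $(s-1)(s+b)$, $b\ge1$ | $\infty$ | $N^{-1}$ |
| $s^3-1$ | $3$ | $N^{-4/3}$ |
| $s^m-1$, $m$ odd | $m$ | $N^{-1-1/m}$ |

The second and third rows describe the scalar node of the first row driven through an actuator lag $\dot v=-bv+u$. All three nodes have the same unstable mode. Nevertheless, a fixed lag with $b\ge1$ lengthens the optimal dwell time by a factor of order $N$. The last row shows that every finite odd value of $r$ occurs.

The spacing assumption cannot be dropped in general. Take $p=s^3-1$ on a star, whose nonzero Laplacian eigenvalues are $1$ and $\kappa=N$. Choose
$$q=3\kappa^{-2/3}s^2+3\kappa^{-1/3}s+1+\kappa^{-1}.$$
Then $p+\kappa q=(s+\kappa^{1/3})^3$, which is Hurwitz and has modulus at least $|p|$ on the imaginary axis. The cubic $p+q$ is Hurwitz because $a_1a_2=9/\kappa>1/\kappa=a_3$. With $y=\kappa^{1/3}\omega^2$,
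$$|(p+q)(\mathrm i\omega)|^2=\kappa^{-2}(1-3y)^2+\kappa^{-1}y(3-y)^2\ge\kappa^{-2}(1+y)^3\ge\kappa^{-2}|p(\mathrm i\omega)|^2.$$
Thus $\gamma\le\kappa$ for $S=\{1,\kappa\}$. Moreover, $|g(t)|\le C(\kappa^{-2/3}+\kappa^{-1/3}t+t^2)$ on $[0,1]$. Lemma 4 now gives $\tau_{\rm opt}\ge c\kappa^{-1/3}$ on stars, while the same node has $\tau_{\rm opt}$ of order $\kappa^{-2/3}$ on rings.

## 6 Conclusion

We have determined how far the dwell time of Liu et al. (2017) can be increased within the class of admissible designs. For controllable, exponentially unstable single-input nodes on $\Gamma$-spaced undirected graphs, its optimal order is $\kappa^{-1/2-1/(2r)}$. The number of nodes plays no separate role. The exponent is set by the odd traces of the node matrix, so it depends on the stable modes as well as the unstable ones. We have not determined the optimum for nodes with several inputs, or for spectra with large gaps when $\operatorname{tr}H\le0$.
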